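\documentclass[a4paper,12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cA}{\mathcal A}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Dimension-Free H\"older Bounds of Every Non-Integer Order for Spectral Functions in Norms with Boyd Index above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that call the symmetric eigenvalue decomposition $A=Q\diag(\lambda)Q^T$ typically evaluate $f(\lambda)$ or $Q\diag(g(\lambda))Q^T$, where $f$ is permutation invariant and $g$ is permutation equivariant. Taylor propagation through such a program divides by eigenvalue gaps. We prove that, for every non-integer $s>0$, the H\"older seminorm of order $s$ of the matrix function is at most a constant times that of $f$ or $g$. The constant depends neither on the gaps nor on the size of $A$, and no separability is assumed. The result holds in the operator norm, in the Schatten $p$-norms for $p>1$, and in every unitarily invariant norm that satisfies a dilation condition (lower Boyd index above one). The constant depends only on $s$ and on the parameters of that condition. It follows that H\"older smoothness of non-integer order $s>1$ passes from the norm of a separable symmetric sequence space to the self-adjoint part of its operator ideal. At the integer order $s=2$ the bound can fail in the operator norm by a factor proportional to the size of $A$. The theory is applied to a family of criteria from optimum experimental design.
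\end{abstract}

\tableofcontents

\section{Introduction}
\emph{Algorithmic differentiation} (AD) computes higher derivatives by propagating Taylor polynomials through the elementary functions of a program. Walter and Lehmann \cite{WL} added the symmetric eigenvalue decomposition to these elementary functions, in order to differentiate criteria of optimum experimental design. Their recurrences contain the factors $(\lambda_j-\lambda_i)^{-1}$. The Taylor coefficient of degree $d$ of an eigenvalue can indeed be as large as the $(d-1)$-th power of an inverse gap. Small gaps cannot be avoided, since an $N\times N$ matrix of norm one has a gap of at most $2/(N-1)$.

An optimization method needs to know how large the coefficients of the \emph{whole} program are, and how far its Taylor model can be trusted. If the program treats the eigenvalues symmetrically, the poles cancel for each fixed $N$. What remains is a sum of high order divided differences over tuples of eigenvalues, and the number of terms grows like a power of $N$. It has been estimated uniformly in $N$, at all orders, for separable functions such as $\sum_i h(\lambda_i)$.

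We give such an estimate without separability. At every non-integer order, and in every unitarily invariant norm that satisfies the dilation condition (\ref{dil}), the program is as smooth on all symmetric matrices as on diagonal ones, up to a factor independent of $N$ (Theorem~\ref{main}). Smoothness can therefore be verified by a calculation with vectors, in which no eigenvector and no gap appears. Integer orders follow by interpolation, with a small loss that cannot be removed in general.

\section{Related Work}
The push forward of the eigenvalue decomposition is derived in \cite{WL} for distinct eigenvalues and in \cite{WLL} for repeated ones. For fixed $N$, Ball \cite{Ball} showed that $f\circ\lambda$ inherits H\"older differentiability from $f$. The classes $C^k$ are treated by Sylvester \cite{Syl} and \v Silhav\'y \cite{Sil}, see also \cite{GHR}. These results do not provide constants independent of $N$. The Hessian formula of Lewis and Sendov \cite{LS} gives such a constant at order two in the Frobenius norm. Sendov \cite{Sen} has formulas of all orders when the eigenvalues are distinct or $f$ is separable. The matrix valued functions considered here are the spectral operators of \cite{DSST}.

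The closest results concern the separable case $g_i(x)=h(x_i)$. Aleksandrov and Peller proved that H\"older--Zygmund functions $h$ are operator H\"older--Zygmund \cite{AP1}. They obtained versions in Schatten classes and in other ideals under a condition on the Boyd index \cite{AP2}. Potapov, Skripka and Sukochev bounded the Taylor remainders of $\operatorname{tr}h(A)$ at all orders \cite{PSS}. Potapov and Sukochev showed that the Schatten $p$-norm is as often differentiable as the norm of $\ell_p$ \cite{PS}. For general symmetric sequence spaces, low order geometric properties of the ideal are studied in \cite{Ara,TJ}. To our knowledge, no bound of arbitrary order that is uniform in $N$ has been available for general $f$ or $g$.

The separable proofs decompose the function $h$ of one variable. We leave the function untouched and decompose the perturbation. Several ingredients are classical: differentiation of the orthogonal invariance, Fourier representation of Schur multipliers \cite{BDM}, the Weyl--von Neumann--Kuroda construction in dyadic form \cite{Kur,Voi}, and absorption of small terms as in Schauder estimates \cite{Sim}.

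\section{Mathematical Description}
\subsection{Notation for Norms}
A norm on $\R^N$ is \emph{symmetric} if it is invariant under permutations and sign changes. Applied to singular values it gives a unitarily invariant matrix norm, which we denote by the same symbol. Thus $\|\cdot\|_\infty$ is the operator norm and $\|\cdot\|_1$ is the trace norm. The norm of a finite sequence of any length is the norm of its $N$ entries of largest modulus, padded with zeros if necessary.

We require constants $\Gamma\ge1$ and $0<\gamma\le1$ such that
\begin{equation}\label{dil}
\|(\underbrace{a,\dots,a}_{m\text{ copies}})\|\le\Gamma m^{1-\gamma}\|a\|
\qquad\text{for all } a\in\R^N,\ m\ge1 .
\end{equation}
The same inequality then holds for sequences $a$ of any finite length. For a sequence space, (\ref{dil}) with constants uniform in $N$ says that the lower Boyd index exceeds one. The $p$-norm with $1<p\le\infty$ satisfies it with $\Gamma=1$ and $\gamma=1-1/p$.

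\subsection{Lifted Functions}
Let $f:\R^N\to\R$ and $g:\R^N\to\R^N$ satisfy $f(\pi x)=f(x)$ and $g(\pi x)=\pi g(x)$ for all permutations $\pi$. Their \emph{lifts} to the space $\Sym_N$ of real symmetric matrices are
\[
F(Q\diag(x)Q^T)=f(x),\qquad G(Q\diag(x)Q^T)=Q\diag(g(x))Q^T ,
\]
where $Q$ is orthogonal. Both are independent of the choice of the decomposition. We write $(\phi,\Phi)$ for either $(f,F)$ or $(g,G)$. The values of $g$ and $G$ are measured in a second symmetric norm, which is arbitrary.

\subsection{The Remainder of the Push Forward}
Let $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha<1$. For a $C^k$ map between normed spaces put
\[
[\Phi]_s=\sup_{A\ne B}\frac{\|\nabla^k\Phi(A)-\nabla^k\Phi(B)\|}{\|A-B\|^\alpha},
\]
where $\nabla^k\Phi$ carries the norm of a $k$-linear map. The push forward of $A+tH$, truncated after degree $k$, differs from $\Phi(A+tH)$ by at most $[\Phi]_s\|tH\|^s$.

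\begin{theorem}\label{main}
Let $s>0$ not be an integer, and let the norm of the argument satisfy (\ref{dil}). If $\phi$ is of class $C^k$ and $[\phi]_s<\infty$, then $\Phi$ is of class $C^k$ and
\[
[\phi]_s\le[\Phi]_s\le C(s,\Gamma,\gamma)\,[\phi]_s .
\]
\end{theorem}

The first inequality is the restriction to diagonal matrices. The second is proved in Sections \ref{sec:pre} to \ref{sec:gen}. Throughout, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $s,\Gamma,\gamma$, unless stated otherwise.

\section{Preliminaries}\label{sec:pre}
\begin{lemma}\label{reduce}
If $\phi$ is smooth with compact support, then so is $\Phi$. It suffices to prove Theorem~\ref{main} for such $\phi$.
\end{lemma}
\begin{proof}
A smooth symmetric function is a smooth function of the elementary symmetric polynomials \cite{Gla}, so $F$ is smooth. For $g$, solve $g_i(x)=\sum_{j<N}c_j(x)x_i^j$ by Cramer's rule. The numerators are smooth and antisymmetric, hence divisible by the Vandermonde determinant. So the $c_j$ are smooth and symmetric, and $G(A)=\sum_jc_j(\lambda(A))A^j$ is smooth. Compactness of the support is clear. By homogeneity, polynomials of degree at most $k$ lift to polynomials of degree at most $k$.

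For general $\phi$ we may therefore subtract the Taylor polynomial of degree $k$ at $0$. In the rest of this proof $|x|$ is the Euclidean norm, and constants may depend on $\phi$, $N$ and the norms. We have $\nabla^j\phi(x)=O(|x|^{s-j})$ for $j\le k$. Put $\theta_L(x)=\theta(L^{-1}\log|x|)$, where $0\le\theta\le1$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then
\[
\nabla^k(\theta_L\phi)=\theta_L\nabla^k\phi+e,\qquad e=O(|x|^\alpha/L),\quad \nabla e=O(|x|^{\alpha-1}/L),
\]
so $[e]_\alpha=O(1/L)$. For $0<|y|\le|x|$ we also have
\[
|\theta_L(x)-\theta_L(y)|\,|y|^\alpha=O\big(L^{-1}|y|^\alpha\log(|x|/|y|)\big)=O(|x-y|^\alpha/L).
\]
Hence $[\theta_L\phi]_s\le[\phi]_s+O(1/L)$. Radial mollification does not increase the seminorm. We obtain smooth compactly supported $\phi_j$, with the symmetry of $\phi$, that converge locally uniformly to $\phi$ and satisfy $\limsup[\phi_j]_s\le[\phi]_s$. Their lifts converge locally uniformly to $\Phi$. A bound on $[\Phi_j]_s$ passes to the limit by the Arzel\`a--Ascoli theorem.
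\end{proof}

We work in a slightly wider setting. Let $\cA$ be the space of symmetric matrices that are block diagonal for a fixed partition of the indices, with a unitarily invariant norm. All orthogonal matrices $Q$ and antisymmetric matrices $\Omega$ have the same block structure. Let the $Q$ act by linear isometries on a finite dimensional normed space $V$, and suppose that $\Omega\cdot v:=\frac{d}{dt}e^{t\Omega}\cdot v|_{t=0}$ satisfies $\|\Omega\cdot v\|\le2\|\Omega\|_\infty\|v\|$. Let $\Phi:\cA\to V$ be smooth and compactly supported, with $\Phi(QAQ^T)=Q\cdot\Phi(A)$. The lifts $F$ and $G$ are of this kind, with a single block. We put
\[
\Psi=\nabla^k\Phi,\qquad M=[\Phi]_s<\infty,\qquad R=[\Phi\circ\diag]_s .
\]
The goal is $M\lesssim R$.

The symmetry enters through two facts. First, let $X,Z\in\cA$ commute, and let $P_Z$ be the Taylor polynomial of degree $k$ of $\Phi$ at $Z$. One $Q$ diagonalizes the whole segment from $Z$ to $X$, so
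\begin{equation}\label{flat}
\|\Phi(X)-P_Z(X)\|\le R\,\|X-Z\|^s .
\end{equation}
Second, $\Psi(QAQ^T)=Q\cdot\Psi(A)$ for the natural isometric action on $k$-linear maps $\psi$, which satisfies $\|\Omega\cdot\psi\|\le2(k+1)\|\Omega\|_\infty\|\psi\|$. If $Z\in\cA$ commutes with $\Omega$, then $\Omega\cdot\Psi(Z)=0$, and therefore
\begin{equation}\label{stab}
\|\Omega\cdot\Psi(A)\|\lesssim M\,\|\Omega\|_\infty\|A-Z\|^\alpha .
\end{equation}

Write $\Delta_H\Phi(A)=\Phi(A+H)-\Phi(A)$. For $\bH=(H_0,\dots,H_k)$ write $\Delta_\bH=\Delta_{H_0}\cdots\Delta_{H_k}$. This operator annihilates polynomials of degree at most $k$. Sums of directions are expanded with
\begin{equation}\label{expand}
\Delta_{H+H'}\Phi(A)=\Delta_H\Phi(A)+\Delta_{H'}\Phi(A+H).
\end{equation}

\begin{lemma}\label{diff}
(a) If all $\|H_l\|\lesssim1$, then $\|\Delta_\bH\Phi(A)\|\lesssim M$ and
$\|\Delta_\bH\Phi(A)-\Delta_\bH\Phi(A')\|\lesssim M\|A-A'\|^\alpha$.

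(b) If $\|\Delta_\bH\Phi(A)\|\le\Theta\max_l\|H_l\|^s$ for all $A$ and $\bH$, then $M\lesssim\Theta$.
\end{lemma}
\begin{proof}
Part (a) follows from
\begin{equation}\label{integral}
\Delta_{H_1}\cdots\Delta_{H_k}\Phi(A)=\int_{[0,1]^k}\Psi\Big(A+\sum_{l\ge1}t_lH_l\Big)[H_1,\dots,H_k]\,dt .
\end{equation}
Part (b) is trivial for $k=0$. For $k\ge1$ let $\|H_0\|=\delta$, and apply (\ref{integral}) at $A$ and $A+H_0$ with $\|H_l\|=c\delta$ for $l\ge1$, where $c\le1$. This gives
\[
\|\Psi(A+H_0)-\Psi(A)\|\le c^{-k}\Theta\delta^\alpha+2M(kc\delta)^\alpha .
\]
Choose $c$ with $2(kc)^\alpha=1/2$ and use $M<\infty$.
\end{proof}

The map $\delta^{-s}\Phi(\delta\,\cdot)$ has the same $M$ and $R$ as $\Phi$. By (b), it is therefore enough to show that for every $\varepsilon>0$
\begin{equation}\label{goal}
\|\Delta_\bH\Phi(A)\|\le C_\varepsilon R+\varepsilon M\qquad\text{whenever all }\|H_l\|\le1,
\end{equation}
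with $C_\varepsilon$ depending only on $\varepsilon,s,\Gamma,\gamma$.

Some directions do not matter for (\ref{goal}). For $0<\eta\le1$, call $T\in\cA$ \emph{$\eta$-tangent at $A$} if there is an antisymmetric $\Omega$ with
\[
\|\Omega\|_\infty\le\eta,\qquad\|T-[\Omega,A]\|\le\eta,\qquad\|\Omega\cdot\Psi(A)\|\le\eta M .
\]
Here $[\Omega,A]=\Omega A-A\Omega$. Every $T$ with $\|T\|\le\eta$ is $\eta$-tangent, with $\Omega=0$.

\begin{lemma}\label{tangent}
If $\|H_l\|,\|H_l'\|\lesssim1$ and every $H_l-H_l'$ is $\eta$-tangent at $A$, then
$\|\Delta_\bH\Phi(A)-\Delta_{\bH'}\Phi(A)\|\lesssim\eta^\alpha M$.
\end{lemma}
\begin{proof}
Let $T=H_l-H'_l$, let $\Omega$ belong to $T$, and let $\|X-A\|\lesssim1$. Then $[\Omega,X]=T+O(\eta)$ and $[\Omega,[\Omega,X]]=O(\eta)$. Hence $e^\Omega Xe^{-\Omega}=X+T+O(\eta)$. Moreover
\[
\|\Psi(e^\Omega Xe^{-\Omega})-\Psi(X)\|\le\|\Omega\cdot\Psi(X)\|
\le\eta M+\|\Omega\cdot(\Psi(X)-\Psi(A))\|\lesssim\eta M .
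\]
Thus $\|\Psi(X+T)-\Psi(X)\|\lesssim\eta^\alpha M$. Exchange the directions one at a time, using (\ref{expand}) and (\ref{integral}).
\end{proof}

Let $E_a$ denote the spectral projectors of $A$. For a function $m(x,y)$ put $m_A(H)=\sum_{a,b}m(a,b)E_aHE_b$. If $m(x,y)=\int e^{i(\xi x+\zeta y)}d\mu$, then $m_A(H)=\int e^{i\xi A}He^{i\zeta A}d\mu$. So $m_A$ has norm at most $\int d|\mu|$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and
\begin{equation}\label{lip}
\|m_A(H)-m_{A'}(H)\|_\infty\le\|A-A'\|_\infty\|H\|_\infty\int(|\xi|+|\zeta|)\,d|\mu| .
\end{equation}

A \emph{grid of mesh $w$} is a partition of $\R$ into half-open intervals of length $w$, called cells. We identify a cell with the corresponding spectral subspace of $A$. A matrix is \emph{$w$-local} at $A$ if it is block diagonal with respect to the cells of such a grid. It then commutes with the \emph{rounding} $Z$ of $A$, obtained by moving each eigenvalue to the left end of its cell. Note that $\|A-Z\|_\infty\le w$.

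Fix an even smooth $\chi$ with support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. Let $T_w(H)$ be $m_A(H)$ for $m(x,y)=\chi((x-y)/w)$.

\begin{lemma}\label{bands}
For $A,H\in\cA$ and $w>0$ there are antisymmetric matrices $\Omega_w(H)$ such that
\[
H=T_w(H)+\sum_{j\ge0}[\Omega_{2^jw}(H),A],
\]
where the sum is finite. Each of $T_w(H)$ and $w\,\Omega_w(H)$ is a sum of two $4w$-local matrices of the same symmetry type, with operator norm $O(\|H\|_\infty)$ and trace norm $O(\|H\|_1)$.
\end{lemma}
\begin{proof}
Define $\Omega_w$ by the multiplier $w^{-1}\omega((x-y)/w)$, where $\omega(u)=(\chi(u)-\chi(u/2))/u$ is odd, smooth and supported in $(-2,2)$. Then $[\Omega_w(H),A]=T_{2w}(H)-T_w(H)$, and the sum telescopes. The Fourier transforms of $\chi$ and $\omega$ are integrable, which bounds the norms. Both multipliers vanish for $|x-y|\ge2w$. Take the block diagonal part for the grid with endpoints $4w\Z$, which increases neither norm. The rest is block diagonal for the grid with endpoints $2w+4w\Z$.
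\end{proof}

The matrices $\Omega_{2^jw}(H)$ are dyadic pieces of the Hadamard product with $(\lambda_j-\lambda_i)^{-1}$ that appears in the push forward of \cite{WL}.

\section{The Operator Norm}
\begin{proposition}\label{op}
If $\cA$ has any number of blocks and carries the operator norm, then $M\le C(s)R$.
\end{proposition}
\begin{proof}
Let all $\|H_l\|_\infty\le1$ and let $K$ be large. We prove (\ref{goal}).

\emph{Step 1: removing couplings between distant eigenvalues.}
We have $H_l-T_K(H_l)=[\Omega,A]$ with $\Omega=\sum_j\Omega_{2^jK}(H_l)$ and $\|\Omega\|_\infty\lesssim1/K$. Apply (\ref{stab}) to each local piece and its rounding of $A$:
\[
\|\Omega\cdot\Psi(A)\|\lesssim M\sum_{j\ge0}(2^jK)^{\alpha-1}\lesssim K^{\alpha-1}M .
\]
By Lemma~\ref{tangent} we may replace each $H_l$ by $T_K(H_l)$, with an error $O(K^{-\alpha(1-\alpha)}M)$.

\emph{Step 2: colouring the spectrum.}
Let $L=4(k+2)$. Choose smooth nonnegative $L$-periodic functions $\psi_0,\dots,\psi_{k+1}$ with sum $1$ such that $\psi_c=1$ on $[4c-1,4c+1]$. Put
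\[
m^c(x,y)=\chi\Big(\frac{x-y}K\Big)\,\psi_c\Big(\frac{x+y}{2K}\Big).
\]
Then $T_K(H)=\sum_cm^c_A(H)$. The Fourier transform of $\chi$ and the Fourier series of $\psi_c$ represent $m^c$ by a measure of mass $O(1)$ and first moment $O(1/K)$.

By (\ref{expand}), our difference is a sum of $(k+2)^{k+1}$ differences. Each has directions $m_A^{c_l}(H_l)$, $l=0,\dots,k$, and a base point $A'$ with $\|A'-A\|_\infty\lesssim1$. By (\ref{lip}) and Lemma~\ref{tangent} we may replace these directions by $m_{A'}^{c_l}(H_l)$, with an error $O(K^{-\alpha}M)$.

\emph{Step 3: cutting at a missing colour.}
There are $k+1$ directions and $k+2$ colours, so some colour $c$ is not among the $c_l$. If $m^{c_l}(x,y)\ne0$, then $|x-y|<K$ and the midpoint of $x$ and $y$ has distance at least $K$ from $K(4c+L\Z)$. So all directions are local at $A'$ for the one grid with these endpoints.

Let $Z$ be the rounding of $A'$ on this grid. Every point at which the difference evaluates $\Phi$ commutes with $Z$ and lies within $O(K)$ of it. The difference annihilates $P_Z$, so by (\ref{flat}) it is $O(K^sR)$.

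Altogether $\|\Delta_\bH\Phi(A)\|\lesssim K^sR+K^{-\alpha(1-\alpha)}M$, which gives (\ref{goal}).
\end{proof}

\section{Norms with the Dilation Condition}\label{sec:gen}
Now let $\cA=\Sym_N$, with a norm that satisfies (\ref{dil}). Rounding all eigenvalues of $A$ is too expensive in such a norm. We will round only on subspaces that the directions occupy, with a mesh adapted to their singular values.

For a finitely supported sequence $\rho=(\rho_n)_{n\in\Z}$ of nonnegative integers, let $\nu(\rho)$ be the norm of the sequence that has $\rho_n$ entries $2^{-n}$ for each $n$. The function $\nu$ is monotone and subadditive. By (\ref{dil}),
\begin{equation}\label{nu}
\nu\big((m\rho_{n-j})_n\big)\le\Gamma\,2^{-j}m^{1-\gamma}\nu(\rho).
\end{equation}
We also have
\begin{equation}\label{sum}
\|X_n\|_\infty\le2^{-n}\ \text{ and }\ \rank X_n\le\rho_n\ \text{ for all }n
\quad\Longrightarrow\quad\Big\|\sum_nX_n\Big\|\le2\nu(\rho).
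\end{equation}
Indeed, for each $n$, at most $\sum_{n'<n}\rho_{n'}$ singular values of the sum exceed $2\cdot2^{-n}$.

Fix $A$. A \emph{family of width $w$ and rank $\rho$} is a sequence $(X_n)$ of matrices, all symmetric or all antisymmetric, such that $X_n$ is $w2^{-n}$-local, $\|X_n\|_\infty\le1$ and $\rank X_n\le\rho_n$. Each $X_n$ has its own grid, and $Z_n$ denotes the rounding of $A$ on that grid.

\begin{lemma}\label{commute}
If the ranges of the $X_n$ are mutually orthogonal, then there is a symmetric $Z$ that commutes with every $X_n$ and satisfies $\|A-Z\|\le4w\,\nu(\rho)$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ be the orthogonal projector onto the range of $X_n$. It commutes with $Z_n$. Put $\Pi=I-\sum_n\Pi_n$ and $Z=\sum_nZ_n\Pi_n+\Pi A\Pi$. Then $Z$ commutes with every $X_n$. With $Y=\sum_n(A-Z_n)\Pi_n$ we have $A-Z=Y+Y^T\Pi$, and $\|Y\|\le2w\,\nu(\rho)$ by (\ref{sum}).
\end{proof}

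\begin{lemma}\label{orth}
For every integer $J\ge1$, a family of width $w$ and rank $\rho$ can be written as $X_n=X'_n+2X''_n$ with two families of width $w$ and the same symmetry type, such that:
\begin{itemize}
\item $(X_n')$ has rank $\rho$, and $X'_n$, $X'_{n'}$ have orthogonal ranges whenever $|n-n'|\ge J$;
\item $(X''_n)$ has a rank $\rho''$ with $\nu(\rho'')\lesssim2^{-\gamma J}\nu(\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
Proceed by increasing $n$. Project the ranges of all $X'_{n-j}$, $j\ge J$, onto the cells of the grid of $X_n$. Let $\Pi_n$ be the orthogonal projector onto the span of the results, and put $X'_n=(I-\Pi_n)X_n(I-\Pi_n)$. The projector $\Pi_n$ is local for this grid, and its range contains the ranges that were projected. This gives the first property.

The range of $X'_{n-j}$ has a basis of vectors that each lie in one cell of length $w2^{j-n}$. Such a cell meets at most $2^{j+1}$ cells of the grid of $X_n$. Hence
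\[
\rank(X_n-X_n')\le2\rank\Pi_n\le\sum_{j\ge J}2^{j+2}\rho_{n-j}.
\]
Also $\|X_n-X'_n\|_\infty\le2$. By (\ref{nu}), $\nu(\rho'')\lesssim\sum_{j\ge J}2^{-\gamma j}\nu(\rho)$.
\end{proof}

\begin{lemma}\label{skew}
Let $X$ be the sum of an antisymmetric family of width $w$ and rank $\rho$, and put $b=w\,\nu(\rho)$. For every $t\ge1$ there is an antisymmetric $\Omega$ with
\[
\|\Omega\|_\infty\lesssim t^{1/2},\qquad\|[X-\Omega,A]\|\lesssim b/t,\qquad\|\Omega\cdot\Psi(A)\|\lesssim b^\alpha M .
\]
\end{lemma}
\begin{proof}
We make two observations. For any family, $[X_n,A]=[X_n,A-Z_n]$, so (\ref{sum}) gives $\|[X,A]\|\lesssim b$. For a family with mutually orthogonal ranges, $\|X\|_\infty\le1$, and Lemma~\ref{commute} with (\ref{stab}) gives $\|X\cdot\Psi(A)\|\lesssim b^\alpha M$.

Let $\theta=8^{-1/\alpha}$. Choose $J\lesssim1$ such that $\nu(\rho'')\le\theta\nu(\rho)$ in Lemma~\ref{orth}. Apply that lemma $q$ times, each time to the last remainder:
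\[
X=\sum_{i<q}2^iX^{(i)}+2^qX^{\rm rest}.
\]
Sorting $n$ by its residue modulo $J$ writes $X^{(i)}$ as the total of $J$ families with orthogonal ranges, for each of which $w\nu\le\theta^ib$. The family of $X^{\rm rest}$ has $w\nu\le\theta^qb$. For $\Omega=\sum_{i<q}2^iX^{(i)}$ the two observations give
\[
\|\Omega\|_\infty\le J2^q,\qquad
\|[X-\Omega,A]\|\lesssim(2\theta)^qb\le4^{-q}b,\qquad
\|\Omega\cdot\Psi(A)\|\lesssim\sum_i4^{-i}b^\alpha M .
\]
Take $q=\lceil\log_4t\rceil$.
\end{proof}

The \emph{level} $n$ of a symmetric matrix $H$ is its spectral part $H_{(n)}$ for the eigenvalues of modulus in $(2^{-n-1},2^{-n}]$.

\begin{lemma}\label{near}
Let $\|H\|\le1$, $r_n=\rank H_{(n)}$ and $\kappa=\min(\frac12,1-\alpha,\gamma)$. For large $K$ there is $H'=\sum_nH'_n$ with $\|H'\|\lesssim1$ such that $H-H'$ is $O(K^{-\kappa})$-tangent at $A$. Each $H'_n$ is symmetric with $\|H'_n\|_\infty\lesssim2^{-n}$. Its range lies in the span of at most $8Kr_n$ vectors, each of which belongs to the spectral subspace of $A$ for an interval of length $4K2^{-n}$.
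\end{lemma}
\begin{proof}
We have $\nu(r)\le2$. Let $X$ be a local symmetric or antisymmetric matrix with $\|X\|_\infty\le1$ and $\|X\|_1\le r_n$. Splitting its singular values dyadically gives
\begin{equation}\label{dyadic}
X=\sum_{i\ge0}2^{-i}X^i,\qquad\|X^i\|_\infty\le1,\quad\rank X^i\le2^{i+1}r_n .
\end{equation}
The $X^i$ have the same grid and symmetry type as $X$, because the spectral projectors of $X^TX$ are local and commute with $X$. Lemma~\ref{bands}, applied to each level, gives
\[
H=\sum_nT_{K2^{-n}}(H_{(n)})+\sum_{j\ge0}\Big[\sum_n\Omega_{2^jK2^{-n}}(H_{(n)}),\,A\Big].
\]

Consider the second sum. For fixed $j$, the matrix with index $n$ has operator norm $O(1/(2^jK))$ and trace norm $O(r_n/(2^jK))$. Split it into its two local parts and apply (\ref{dyadic}). For each pair $(j,i)$ we get two terms $ct^{-1}[X,A]$, where $c\lesssim1$ and $t=2^{i+j}K$. Here $X$ is the sum of an antisymmetric family of width $4\cdot2^jK$ and rank $2^{i+1}r$, so $b\lesssim t$. Apply Lemma~\ref{skew} with this $t$. The term contributes
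\[
O(t^{-1/2}),\qquad O(t^{-1}),\qquad O(t^{\alpha-1}M)
\]
to the three quantities in the definition of tangency. Summing over $i$ and $j$ shows that the second sum is $O(K^{-\kappa})$-tangent.

Split the first sum in the same way. For each $i$ we get two terms $c\,2^{-i}\sum_n2^{-n}X_n$, where $(X_n)$ is a symmetric family of width $4K$ and rank $2^{i+1}r$. By (\ref{sum}) and (\ref{nu}), such a term has norm $O(2^{-\gamma i})$. The terms with $2^i>K$ have total norm $O(K^{-\gamma})$. Let $H'$ be the sum of the others, and let $H'_n$ collect their summands with index $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas \ref{reduce} and \ref{diff} it remains to prove (\ref{goal}). Let $K$ be large. Put $\delta=K^{-3/\gamma}$ and $J=\lceil\log_2(K^3/\delta)\rceil$.

\emph{Step 1: colouring the levels.}
Give $n\in\Z$ the colour $\lfloor n/J\rfloor$ modulo $k+2$. Split each $H_l$ into $k+2$ parts according to the colours of its levels. The parts have norm at most one. By (\ref{expand}) we obtain $(k+2)^{k+1}$ differences, and each of them misses a colour. It suffices to bound one of these, whose base point and directions we call $A$ and $H_l$ again. We can now partition $\Z$ into \emph{runs} of $(k+2)J$ consecutive integers such that no $H_l$ has a nonzero level among the first $J$ integers of a run.

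\emph{Step 2: removing tangent parts.}
Let $H'_l=\sum_nH'_{l,n}$ be given by Lemma~\ref{near}. By Lemma~\ref{tangent}, replacing $\bH$ by $\bH'$ costs $O(K^{-\kappa\alpha}M)$. Put $r_n=\sum_l\rank(H_l)_{(n)}$. Then $\nu(r)\lesssim1$, and $H'_{l,n}=0$ when $r_n=0$. From now on $n$ is at most the largest index with $r_n\neq0$.

\emph{Step 3: decoupling the base point.}
The grids with endpoints $\delta2^{-n}\Z$ are nested. Let $S_n$ be the span of the projections of the ranges of all $H'_{l,n'}$, $n'\le n$, onto the cells of the $n$-th grid. Then $S_{n-1}\subseteq S_n$, and $S_n$ contains the range of $H'_{l,n}$. By Lemma~\ref{near} and (\ref{nu}),
\[
y_n:=\dim S_n\lesssim\sum_{j\ge0}\frac{K^22^j}{\delta}\,r_{n-j},
\qquad\nu(y)\lesssim(K^2/\delta)^{1-\gamma}.
\]
Let $W_n=S_n\ominus S_{n-1}$. This space is invariant under the projectors onto the cells of grid $n-1$. So the projectors onto the $W_n$ form a family of width $2\delta$ and rank $y$, with orthogonal ranges. Lemma~\ref{commute} gives a symmetric $Z$ that leaves every $W_n$ invariant and satisfies
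\[
\|A-Z\|\lesssim\delta^\gamma K^2=1/K .
\]

\emph{Step 4: decoupling the directions.}
Let $H''_{l,n}$ be the compression of $H'_{l,n}$ to the orthogonal complement of $S_{n-J}$, and put $H''_l=\sum_nH''_{l,n}$. The matrix $H'_{l,n}-H''_{l,n}$ has rank at most $2y_{n-J}$ and operator norm $O(2^{-n})$. By (\ref{sum}) and (\ref{nu}),
\[
\|H'_l-H''_l\|\lesssim2^{-J}\nu(y)\lesssim1/K .
\]
Lemmas \ref{tangent} and \ref{diff}(a) give $\|\Delta_{\bH'}\Phi(A)-\Delta_{\bH''}\Phi(Z)\|\lesssim K^{-\alpha}M$.

\emph{Step 5: passing to the operator norm.}
For each run $q$ let $U_q$ be the sum of the $W_n$ with $n$ in that run. Put $d_q=2^{-n_q}$, where $n_q$ is the first integer of the run. A nonzero $H''_{l,n}$ is supported on $W_{n-J+1}\oplus\dots\oplus W_n$, and by Step 1 this space lies in a single $U_q$.

Hence $Z$ and all $H''_l$ are block diagonal with respect to the $U_q$ and the orthogonal complement of their sum. On $U_q$ the matrix $H''_l$ has operator norm $O(d_q)$. On the complement it vanishes, and we call the block of $Z$ there $Z^\perp$. The vector $d$ with $\dim U_q$ entries $d_q$ for each $q$ satisfies
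\[
\|d\|\le2^{(k+2)J}\nu(y)\le C_K ,
\]
where $C_K$ depends only on $K,s,\Gamma,\gamma$. Consider
\[
\widetilde\Phi\big((X_q)_q\big)=\Phi\Big(\bigoplus_qd_qX_q\oplus Z^\perp\Big),\qquad X_q\in\Sym(U_q).
\]
This map satisfies the assumptions of Proposition~\ref{op}. Since $\|(d_ix_i)_i\|\le\|d\|\,\|x\|_\infty$, its restriction to diagonal matrices has seminorm at most $C_K^sR$ in the maximum norm. The quantity $\Delta_{\bH''}\Phi(Z)$ is a difference of $\widetilde\Phi$ with directions of operator norm $O(1)$. By Proposition~\ref{op} and Lemma~\ref{diff}(a) it is $O(C_K^sR)$.

Altogether $\|\Delta_\bH\Phi(A)\|\lesssim C_K^sR+K^{-\kappa\alpha}M$. This proves (\ref{goal}).
\end{proof}

\section{Consequences and Limits}
\subsection{Integer Orders}
\begin{corollary}\label{integer}
Assume (\ref{dil}). Let $j\ge1$, $0<\varepsilon<1$ and $\phi\in C^{j+1}$, and suppose that $L_i=\sup\|\nabla^i\phi\|$ is finite for $i=j-1,j,j+1$. Then
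\[
\sup_A\|\nabla^j\Phi(A)\|\le C(j,\varepsilon,\Gamma,\gamma)\;L_j^{1-\varepsilon}(L_{j-1}L_{j+1})^{\varepsilon/2}.
\]
\end{corollary}
\begin{proof}
The mean value theorem gives $[\phi]_{j\pm\varepsilon}\le2L_j^{1-\varepsilon}L_{j\pm1}^\varepsilon$. Comparing $\nabla^j\Phi$ with a difference quotient of $\nabla^{j-1}\Phi$ of step $\delta$ gives
\[
\|\nabla^j\Phi(A)\|\le\delta^{-\varepsilon}[\Phi]_{j-\varepsilon}+\delta^\varepsilon[\Phi]_{j+\varepsilon}.
\]
Apply Theorem~\ref{main} twice and minimize over $\delta$.
\end{proof}

One cannot take $\varepsilon=0$ in general, even for scalar functions.

\begin{proposition}
For $N=2n$ there are a smooth symmetric $f$ and $A,H\in\Sym_N$ such that $\nabla^2f$ is bounded by an absolute constant with respect to the maximum norm, while $\|H\|_\infty=1$ and $\nabla^2F(A)[H,H]=n$.
\end{proposition}
\begin{proof}
Let $h$ and $\psi$ be even, smooth and compactly supported. Let $h(r)=|r|$ for $\frac12\le|r|\le2$. Let $0\le\psi\le1$ be supported in $\frac12<|r|<2$ and equal to $1$ near $\pm1$. With $\varepsilon_p=\tau^p$ and $r_p=(x_{2p-1}-x_{2p})/2$ put
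\[
u(x)=\sum_{p=1}^n\varepsilon_p^2\,h(r_p/\varepsilon_p)\prod_{q<p}\psi(r_q/\varepsilon_q).
\]
Since $h''\psi=0$, at each point at most one term of $\nabla^2u$ containing $h''$ is nonzero. Every other term contains a factor $\varepsilon_p/\varepsilon_q\le\tau$. So for small $\tau$ the norm of $\nabla^2u$ is bounded by an absolute constant.

Let $c_{2p-1}=c_{2p}=3pL$. Multiply $u$ by $\prod_i\chi((x_i-c_i)/L)$, with $\chi$ as in Section~\ref{sec:pre} and $0\le\chi\le1$. As $u$ and $\nabla u$ are bounded, for large $L$ this raises the bound by at most one. The product is invariant under the permutations that fix $c$. Its distinct permuted copies have disjoint supports, and we let $f$ be their sum.

Let $A$ have the diagonal blocks $\diag(3pL+\varepsilon_p,\,3pL-\varepsilon_p)$, and let $H$ have the blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For small $t$ we get $F(A+tH)=\sum_p\varepsilon_p(\varepsilon_p^2+t^2)^{1/2}$. The second derivative at $0$ is $n$.
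\end{proof}

For matrix valued functions the dilation condition cannot be dropped either. With $0<\alpha<1$, an $\alpha$-H\"older function of one variable need not map trace class perturbations into the Schatten class of exponent $1/\alpha$ \cite{AP2}. We do not know whether Theorem~\ref{main} holds for scalar functions in the trace norm with a constant independent of $N$.

\subsection{Smooth Norms on Operator Ideals}
Let $E$ be a real symmetric Banach sequence space in which the finitely supported sequences are dense. Let $C_E^{\rm sa}$ be the space of compact self-adjoint operators on real $\ell_2$ whose singular values lie in $E$.

\begin{corollary}
Let $s>1$ not be an integer. If $f(x)=\|x\|_E^s$ is of class $C^k$ on $E$ with $[f]_s<\infty$, then the same holds for $F(A)=\|A\|_E^s$ on $C_E^{\rm sa}$.
\end{corollary}
\begin{proof}
By homogeneity the derivatives of $f$ up to order $k$ vanish at $0$, so they are bounded on bounded sets. For finitely supported $a$ with $\|a\|=1$, the function $\tau\mapsto f(a,\tau a)$ is even. Its derivative is H\"older continuous on $[-1,1]$, uniformly in $a$. Hence there is $0<\tau\le1$, independent of $a$, with $\|(a,\tau a)\|\le1+\tau/2$. It follows that
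\[
\|(a,a)\|\le2-\tau/2=:2^{1-\gamma}.
\]
Iteration gives (\ref{dil}) with $\Gamma=2$ for all $N$. So Theorem~\ref{main} bounds $[F]_s$ on $\Sym_N$ uniformly in $N$. The derivatives of $F$ vanish at $0$, and $\bigcup_N\Sym_N$ is dense in $C_E^{\rm sa}$. The derivatives, and the Taylor estimates that relate them, therefore extend by continuity.
\end{proof}

For $E=\ell_p$ and $s=p$ this is the real self-adjoint, non-integer case of the theorem of Potapov and Sukochev \cite{PS}.

\section{Example: Criteria of Optimum Experimental Design}
In \cite{WL} the objective is the largest eigenvalue of a covariance matrix $C=(J^TJ)^{-1}$, where $J$ is the Jacobian of a model. Consider more generally
\[
\sum_iw_i\lambda_i(C),\qquad w_1\ge\dots\ge w_N\ge0,\quad\sum_iw_i=1,
\]
with the eigenvalues in decreasing order. The weights $(1,0,\dots,0)$ give the E-criterion, and equal weights give the A-criterion. Let $W$ be the set of distinct rearrangements of $w$. For $\beta>0$ put
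\[
f_\beta(x)=\frac1\beta\log\sum_{v\in W}e^{\beta\langle v,x\rangle}.
\]
The lift $F_\beta$ differs from the criterion by at most $\beta^{-1}\log|W|$. In general $f_\beta$ is not separable: up to constants it is the logarithm of a permanent.

On vectors the derivatives are easy to bound. The number $\nabla^jf_\beta(x)[h_1,\dots,h_j]$ is $\beta^{j-1}$ times a joint cumulant of the random variables $\langle v,h_i\rangle$, where $v\in W$ has probability proportional to $e^{\beta\langle v,x\rangle}$. These variables are bounded by $\|h_i\|_\infty$. Hence $L_j\le C(j)\beta^{j-1}$ for $j\ge1$. Corollary~\ref{integer} for $j\ge2$, and Weyl's inequality for $j=1$, give
\[
|\nabla^jF_\beta(C)[H_1,\dots,H_j]|\le C'(j)\,\beta^{j-1}\prod_i\|H_i\|_\infty .
\]

Now propagate a Taylor polynomial $\sum_dC_dt^d$ with $\beta\|C_d\|_\infty\le a^d$ for $d\ge1$. By the chain rule, the coefficients $y_d$ of the push forward of $F_\beta$ satisfy
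\[
|y_d|\le C''(d)\,a^d/\beta,\qquad d\ge1 .
\]
The bound is independent of the number $N$ of model parameters, of the weights, and of the gaps and multiplicities in the spectrum of $C_0$.

\end{document}
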